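# Simultaneous renorming of linear asymptotically strict pseudocontractions and commuting monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for finding a fixed point of a mapping $S$ that also solves the variational inequality of a monotone operator $A$ have been extended from nonexpansive $S$ to asymptotically $\kappa$-strict pseudocontractive $S$ with a summable sequence $\{\gamma_n\}$. We determine when this extension can be undone by a change of inner product, for commuting bounded linear $S$ and $A$ on an infinite-dimensional Hilbert space. An equivalent inner product that makes $S$ nonexpansive and keeps $A$ monotone exists for all such data if and only if $\kappa=0$ and $\gamma_m=0$ for some $m$. In particular, no rate of decay of positive $\gamma_n$ suffices. The proof produces commuting operators $S,T$ for which Andô's inequality fails with every constant, although $\|T\|\le1$ and $\|S^n\|\le1+\varepsilon_n$ for an arbitrarily prescribed positive sequence $\{\varepsilon_n\}$. No bi-Lipschitz change of variables into a Hilbert space makes both nonexpansive. When $\kappa=0$ and $\{\gamma_n\}$ is summable, Andô's inequality does survive with a factor that is doubly logarithmic in the degree.

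**MSC:** 47H09; 47H05; 47A65; 47A13.

**Keywords:** asymptotically strict pseudocontractive mapping, monotone operator, variational inequality, equivalent inner product, joint similarity to contractions, Andô's inequality

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone and Lipschitz continuous. Write $\Omega$ for the set of points $u\in C$ such that
$$\langle Au,v-u\rangle\ge0,\qquad\forall v\in C. \tag{1.1}$$
Given $S:C\to C$ with fixed point set $F(S)$, the common element problem asks for a point of $F(S)\cap\Omega$.

Takahashi and Toyoda [1] treated this problem for nonexpansive $S$ and inverse-strongly monotone $A$. Nadezhkina and Takahashi [2] reached all monotone Lipschitz $A$ by an extragradient step. Wider classes of mappings $S$ were introduced by Goebel and Kirk [3], Kim and Xu [4], and Sahu, Xu and Yao [5]. Ceng, Ansari, Wong and Yao [6] studied the problem for asymptotically $\kappa$-strict pseudocontractive mappings in the intermediate sense with $\sum\gamma_n<\infty$. They stressed that this class is larger than the nonexpansive one, and they applied their scheme to $A=I-T$ with $T$ pseudocontractive.

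It is natural to ask whether the pairs $(S,A)$ in this larger class are essentially new. For $C=H$ the solution set $F(S)\cap A^{-1}0$ does not depend on the inner product, whereas nonexpansiveness and monotonicity do. If some equivalent inner product makes $S$ nonexpansive and keeps $A$ monotone, then the pair is already covered by [2].

For nonlinear or noncommuting data there are trivial obstructions in dimensions one and two (Remark 3.1). The substantial case is that of commuting linear operators, and there the evidence points the other way. In finite dimensions the required inner product always exists, by the theorem of Clouâtre and Mbacke [7] applied to $S$ and the Cayley transform of $A$. In any dimension it exists if one power of $S$ is nonexpansive, by a classical averaging argument (cf. [8]). One might therefore expect it to exist whenever $\gamma_n\to0$ fast enough.

In operator theory this is a question of similarity to contractions. Foguel [9] found a power bounded operator that is not similar to a contraction. Badea [10] and Chalmoukis, Tsikalas and Yakubovich [11] gave such operators that are asymptotically close to being contractive. In those examples the errors decay slowly, and the obstruction lies in a single operator. The closest result to ours is that of Pisier [12]: two commuting operators, each similar to a contraction, need not be jointly similar to contractions. His theorem does not prescribe a rate for the norms of their powers.

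In this paper we settle the commuting linear question for every $\kappa$ and $\{\gamma_n\}$. The results are as follows.

(i) In infinite dimensions, simultaneous renorming is possible for all data exactly when $\kappa=0$ and some $\gamma_m$ vanishes (Theorem 3.3).

(ii) Pisier's phenomenon occurs with $\|T\|\le1$ and $\|S^n\|\le1+\varepsilon_n$, however small the positive numbers $\varepsilon_n$ are. At the same time, all powers of $S$ can be $\kappa$-strict pseudocontractions for any given $\kappa\in(0,1)$. The obstruction persists under bi-Lipschitz changes of variables (Theorem 3.2).

(iii) For $\kappa=0$ and summable $\{\gamma_n\}$, Andô's inequality [13] for $S$ and a commuting linear nonexpansive $T$ holds up to a factor $O(\log\log d)$ in degree $d$ (Theorem 3.4). By (ii), this factor cannot be replaced by a constant.

The triangular form of our operators goes back to Foguel [9] and Peller [14]. The test polynomial is a two-variable version of the Rudin–Shapiro recursion, which Fournier [15] used to interpolate lacunary coefficients. The new ingredients are the coupling and the weights of Section 3.

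## 2. Preliminaries

Hilbert spaces and polynomials are real, and operators are bounded and linear. For a polynomial $f(z,w)$, we write $f_{x,s}$ for the coefficient of $z^xw^s$. We write $\|f\|_\infty$ for its maximum modulus over complex $z,w$ with $|z|=|w|=1$. The symbol $\mathbf 1[\cdot]$ equals $1$ if the enclosed condition holds and $0$ otherwise. A norm $|\cdot|$ has *distortion* at most $b/a$ if $a\|u\|\le|u|\le b\|u\|$ for all $u$.

An operator $A$ is monotone if $\langle Au,u\rangle\ge0$ for all $u$, and $T$ is pseudocontractive if $I-T$ is monotone. If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse-strongly monotone.

**Definition 2.1** [4]. Let $\kappa\in[0,1)$ and $0\le\gamma_n\to0$. An operator $S$ is *asymptotically $\kappa$-strict pseudocontractive with sequence $\{\gamma_n\}$* if
$$\|S^nu\|^2\le(1+\gamma_n)\|u\|^2+\kappa\|u-S^nu\|^2,\qquad\forall u\in H,\ n\ge1. \tag{2.1}$$
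An operator $R$ is a *$\kappa$-strict pseudocontraction* if $\|Ru\|^2\le\|u\|^2+\kappa\|u-Ru\|^2$ for all $u$.

Operators satisfying (2.1) belong to the intermediate-sense class of [5,6], with zero additive error. For $R_\kappa=\kappa I+(1-\kappa)R$ we have
$$\|u\|^2-\|R_\kappa u\|^2=(1-\kappa)\big(\|u\|^2-\|Ru\|^2+\kappa\|u-Ru\|^2\big). \tag{2.2}$$
Thus $R$ is a $\kappa$-strict pseudocontraction if and only if $\|R_\kappa\|\le1$. In particular, these operators form a convex set.

**Theorem 2.1** (Andô [13]). *If $S,T$ are commuting nonexpansive operators on a Hilbert space, then $\|f(S,T)\|\le\|f\|_\infty$ for every polynomial $f$.*

**Lemma 2.1.** *Let $X,Y$ be operators on a Hilbert space $E$. Define $R$ on $E\oplus E$ by $R(p,v)=(Yp,\ Xp+Y^*v)$, and put $\Delta(p)=\|p\|^2-\|Yp\|^2$. Suppose that*
$$2\langle Xp,q\rangle\le\Delta(p)+\Delta(q)+e(p)+e(q),\qquad\forall p,q\in E.$$

(a) *If $e(p)=\varepsilon\|p\|^2$ with $\varepsilon\ge0$, then $\|R\|\le1+\varepsilon$.*

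(b) *If $e(p)=\kappa\|p-Yp\|^2$ with $\kappa\in[0,1)$, then $R$ is a $\kappa$-strict pseudocontraction.*

*Proof.* In case (a),
$$\begin{aligned}2\langle R(p,v),(u,q)\rangle&=2\langle Yp,u\rangle+2\langle v,Yq\rangle+2\langle Xp,q\rangle\\&\le\|u\|^2+\|v\|^2+(1+\varepsilon)(\|p\|^2+\|q\|^2).\end{aligned}$$
Taking unit vectors $(p,v)$ and $(u,q)$ gives the claim. In case (b), $R_\kappa$ has the same form as $R$, with $Y_\kappa$ and $(1-\kappa)X$ in place of $Y$ and $X$. By (2.2), part (a) applies to it with $\varepsilon=0$. □

**Lemma 2.2.** *Let $0<a_1<\dots<a_M$ be integers, let $h_j=2^{M-j+1}-1$, and let $r_1,\dots,r_M>0$. There is a polynomial $f$ with $\|f\|_\infty\le1$ and*
$$\sum_j r_jf_{a_j,h_j}\ge\frac12\Big(\sum_jr_j^2\Big)^{1/2}.$$

*Proof.* Put $r=(\sum r_j^2)^{1/2}$, and choose $\theta_j\in(0,\pi/2)$ with $\sin\theta_j=r_j/(\sqrt2\,r)$. Then $\prod\cos^2\theta_j\ge1-\sum\sin^2\theta_j=\frac12$. With $a_0=0$ and $a_{M+1}=a_M$, set
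$$D_i=\begin{pmatrix}z^{a_{i+1}-a_i}&0\\0&w^{2^{M-i}}\end{pmatrix},\qquad O_j=\begin{pmatrix}\cos\theta_j&-\sin\theta_j\\ \sin\theta_j&\cos\theta_j\end{pmatrix}.$$
Let $f$ be the $(2,1)$ entry of $D_MO_MD_{M-1}\cdots O_1D_0$. This product is unitary when $|z|=|w|=1$, so $\|f\|_\infty\le1$.

Each term in the expansion of $f$ selects one diagonal entry of each $D_i$. The binary digits of its $w$-exponent determine the selection. The exponent $h_j$ occurs exactly when the second entry is selected for $i\ge j$ and the first for $i<j$, and then the $z$-exponent is $a_j$. Hence
$$f_{a_j,h_j}=\sin\theta_j\prod_{i\ne j}\cos\theta_i\ge\frac{r_j}{2r}.\qquad\square$$

The next lemma is a standard use of differentiation and invariant means; see [16] for these tools.

**Lemma 2.3.** *Let $S,T$ be commuting invertible operators on a finite-dimensional Hilbert space $E$. Let $\phi$ map $E$ into a Hilbert space, with*
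$$a\|u-v\|\le\|\phi(u)-\phi(v)\|\le b\|u-v\|,\qquad 0<a\le b.$$
*If $S$ and $T$ are nonexpansive for the metric $\|\phi(u)-\phi(v)\|$, then both are nonexpansive for some Hilbert norm of distortion at most $b/a$.*

*Proof.* By Rademacher's theorem for Hilbert-valued maps, $\phi$ is differentiable almost everywhere. The operators $S,T$ and their inverses preserve null sets. So for almost every $u$ and all $v$,
$$a\|v\|\le\|\phi'(u)v\|\le b\|v\|,\qquad\|\phi'(Su)Sv\|\le\|\phi'(u)v\|,$$
and likewise for $T$. The Markov–Kakutani theorem gives a positive normalized functional $\mu$ on $L^\infty(E)$ that is invariant under composition with $S$ and with $T$. Take $|v|^2=\mu\big(u\mapsto\|\phi'(u)v\|^2\big)$. □

## 3. The construction and the renorming results

Fix $\kappa,\eta\in(0,1)$, positive numbers $\varepsilon_1,\varepsilon_2,\dots$, and an integer $J\ge1$. We build *levels* $k=1,\dots,J^2$, starting from $N_1=1$. Given $N_k$, proceed as follows.

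**(A1)** Put $n_k=JN_k$ and $\ell_k=4n_k\cdot n_k!$.

**(A2)** Choose an integer $M_k$ so large that $\rho_k=1/(J\sqrt{M_k})$ satisfies
$$2\rho_k\le\eta,\qquad4n_k\ell_k\rho_k^2\le\kappa,\qquad\rho_k^2\le\varepsilon_n\quad(1\le n<n_k).$$

**(A3)** For each $b=8^i\ell_k$ with $1\le i\le M_k$, form the *group* $G=\{b+N_k,b+2N_k,\dots,b+JN_k\}$. Its *base* is $b_G=b$, and its *zone* is $\mathcal Z_G=[b/2,2b]$.

**(A4)** Put $N_{k+1}=3\cdot8^{M_k}\ell_k$.

Each group lies in its zone. The zones are pairwise disjoint, and those of level $k$ lie in $[N_k,N_{k+1})$. For a group $G$ of level $k$ we write $n_G,\ell_G,\rho_G$ for $n_k,\ell_k,\rho_k$.

List the members of all groups as $a_1<\dots<a_M$. Let $G(j)$ and $k(j)$ be the group and level of $a_j$, and set
$$r_j=\rho_{k(j)},\qquad\nu_j=N_{k(j)},\qquad m_j=2^{M-j},\qquad h_j=2m_j-1.$$
Then $\nu_j$ is nondecreasing, $a_j\ge2\nu_j$, and
$$\sum_G\rho_G^2=1,\qquad\sum_jr_j^2=J. \tag{3.1}$$
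The construction rests on the gap in (3.1). Each *member* of a group will contribute to the failure of Andô's inequality. The large powers of $S$, however, will be controlled by a single drop in the weights for each *group*.

Let $E$ be the space of polynomials modulo $z^{N_{J^2+1}}$ and $w^{2^M}$. Let $Z,W$ be multiplication by $z,w$ on $E$. They are commuting nilpotent operators. Below, $x,y,s,t$ denote nonnegative integer exponents. Define
$$\begin{aligned}
\omega_1(x,s)&=\max_j\ \mathbf 1[x<\nu_j,\ s<2m_j],\\
\omega_2(x,s)&=\max_G\ \mathbf 1[x\le2b_G]\cdot\frac{\#\{j:G(j)=G,\ s<m_j\}}{J},\\
\omega_3(x,s)&=\max_k\ \mathbf 1[x<N_{k+1}]\cdot\frac{\#\{j:k(j)=k,\ s<m_j\}}{JM_k},\\
\omega_4(x,s)&=\sum_G\rho_G^2\,\mathbf 1[x\le b_G].
\end{aligned}$$
Each $\omega_i$ takes values in $[0,1]$ and is nonincreasing in both variables. For $x\in I_G:=(b_G-n_G,b_G+n_G]$, put
$$\lambda_{x,s}(p)=\frac1{4n_G}\sum_{i=0}^{4n_G-1}p_{x-i\cdot n_G!,\,s}.$$
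All $z$-exponents in this average lie in $\mathcal Z_G$. Let
$$\Lambda(p)=2\sum_G\rho_G^2\sum_{x\in I_G}\sum_s\lambda_{x,s}(p)^2,$$
and give $E$ the Hilbert norm
$$\|p\|^2=\sum_{x,s}\Big(1+\sum_{i=1}^4\omega_i(x,s)\Big)p_{x,s}^2+\sum_{i\ge0}\Lambda(Z^ip). \tag{3.2}$$
Inner products and adjoints on $E$ refer to this norm.

Next, for $0\le x\le a_j$ and $0\le s\le h_j$, let
$$c_j(x,s)=\begin{cases}\mathbf 1[a_j-x<\nu_j],&s<m_j,\\ \mathbf 1[x\ge\nu_j],&s\ge m_j.\end{cases}$$
Define a bilinear form $B$ and an operator $K$ on $E$ by
$$\langle Kp,q\rangle=B(p,q)=\sum_jr_j\sum_{x+y=a_j}\ \sum_{s+t=h_j}c_j(x,s)\,p_{x,s}\,q_{y,t}. \tag{3.3}$$
Finally, on $E\oplus E$ put $\mathcal K(p,v)=(p,v+Kp)$ and
$$S=\mathcal K(Z\oplus Z^*)\mathcal K^{-1},\qquad T=\mathcal K(W\oplus W^*)\mathcal K^{-1}. \tag{3.4}$$

**Theorem 3.1.** *The operators (3.4) are commuting nilpotent operators on a finite-dimensional Hilbert space, and they have the following properties.*

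(a) *$\|T\|\le1$.*

(b) *For every $n\ge1$, $\|S^n\|\le1+\varepsilon_n$ and $S^n$ is a $\kappa$-strict pseudocontraction.*

(c) *$S$ is nonexpansive for a Hilbert norm $|\cdot|$ with $(1+\eta)^{-1}\|u\|\le|u|\le(1+\eta)\|u\|$.*

(d) *There is a polynomial $f$ with $\|f\|_\infty\le1$ and $\|f(S,T)\|\ge\sqrt J/12$.*

*Proof.* Commutativity and nilpotence follow from (3.4). For any polynomial $g$, the operator $g(S,T)$ has the form considered in Lemma 2.1, with
$$Y=g(Z,W),\qquad\langle Xp,q\rangle=B(Yp,q)-B(p,Yq). \tag{3.5}$$
The argument has six steps.

**STEP 1.** *Estimates for the norm (3.2).* Define
$$\begin{aligned}
\Theta(p)&=\sum_j\sum_x\Big(\frac1J\mathbf 1[x\in\mathcal Z_{G(j)}]+Jr_j^2\,\mathbf 1[\nu_j\le x<N_{k(j)+1}]\Big)p_{x,m_j-1}^2,\\
\Phi_n(p)&=\sum_j\ \sum_{m_j\le s<2m_j}\ \sum_{x<\nu_j\le x+n}p_{x,s}^2,\\
\Psi_{n,G}(p)&=\rho_G^2\sum_s\ \sum_{b_G<x+n\le b_G+n_G}p_{x,s}^2.
\end{aligned}$$
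We claim that the constant polynomial satisfies $\|1\|^2\le6$, and that
$$\|p\|^2-\|Wp\|^2\ge\Theta(p), \tag{3.6}$$
$$\|p\|^2-\|Z^np\|^2\ge\Phi_n(p)+\sum_{G:\,n_G\le n}\Psi_{n,G}(p)+\Lambda(p),\qquad n\ge1. \tag{3.7}$$

For $x\in I_G$ we have $\sum_i\lambda_{x,0}(z^i)^2=1/(4n_G)$, and $I_G$ contains $2n_G$ integers. Hence $\sum_i\Lambda(z^i)=\sum_G\rho_G^2=1$, which gives $\|1\|^2\le6$.

Since $\Lambda(Wp)\le\Lambda(p)$, the last term of (3.2) does not increase under $W$. The weight $\omega_i$ contributes at least
$$\sum_{x,s}\big(\omega_i(x,s)-\omega_i(x,s+1)\big)p_{x,s}^2$$
to the left side of (3.6), and every summand is nonnegative.

Take $x\in\mathcal Z_{G(j)}$ and $s\in\{m_j-1,m_j\}$. In the maximum defining $\omega_2(x,s)$, the groups before $G(j)$ give zero because $x>2b_G$. The groups after it give zero because $m_{j'}\le m_j-1$ for $j'>j$. Therefore
$$\omega_2(x,m_j-1)-\omega_2(x,m_j)=1/J.$$
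The same argument with levels in place of groups shows that, for $\nu_j\le x<N_{k(j)+1}$,
$$\omega_3(x,m_j-1)-\omega_3(x,m_j)=\frac1{JM_{k(j)}}=Jr_j^2.$$
The numbers $m_j-1$ are distinct, so (3.6) follows.

Similarly, $\omega_i$ contributes at least $\sum(\omega_i(x,s)-\omega_i(x+n,s))p_{x,s}^2$ to the left side of (3.7). For $m_j\le s<2m_j$ we have $\omega_1(x,s)=\mathbf 1[x<\nu_j]$, so $\omega_1$ supplies $\Phi_n(p)$. If $n\ge n_G$ and $b_G<x+n\le b_G+n_G$, then $x\le b_G<x+n$. Thus the $G$-term of $\omega_4$ supplies $\Psi_{n,G}(p)$. The last term of (3.2) supplies $\sum_{i<n}\Lambda(Z^ip)\ge\Lambda(p)$. This proves (3.7).

**STEP 2.** *We claim that $\|T\|\le1$.* The difference $c_j(x,s+1)-c_j(x,s)$ vanishes unless $s=m_j-1$. In that case it equals $\mathbf 1[\nu_j\le x\le a_j-\nu_j]$. Hence
$$B(Wp,q)-B(p,Wq)=\sum_jr_j\sum_{\substack{x+y=a_j\\x,y\ge\nu_j}}p_{x,m_j-1}\,q_{y,m_j-1}.$$
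Both $x$ and $y$ lie in $[\nu_j,N_{k(j)+1})$, and the larger one lies in $\mathcal Z_{G(j)}$. If $x\ge y$, use
$$2r_j\,p_{x,m_j-1}\,q_{y,m_j-1}\le\frac1Jp_{x,m_j-1}^2+Jr_j^2q_{y,m_j-1}^2.$$
If $x<y$, exchange the two weights. Summing gives
$$2\big(B(Wp,q)-B(p,Wq)\big)\le\Theta(p)+\Theta(q).$$
Now apply (3.5), (3.6) and Lemma 2.1(a) with $\varepsilon=0$.

**STEP 3.** *We claim that $\|S^n\|\le1+\varepsilon_n$.* By (3.3),
$$B(Z^np,q)-B(p,Z^nq)=\sum_jr_j\sum_{x+y+n=a_j}\ \sum_{s+t=h_j}\big(c_j(x+n,s)-c_j(x,s)\big)p_{x,s}q_{y,t}.$$
Exactly one of $s,t$ belongs to $[m_j,2m_j)$.

If $t$ does, the difference in parentheses equals $\mathbf 1[y<\nu_j\le y+n]$. A nonzero term then has $a_j-\nu_j<x+n\le a_j$, and we use
$$2r_jp_{x,s}q_{y,t}\le r_j^2p_{x,s}^2+q_{y,t}^2.$$
The intervals $(a_j-\nu_j,a_j]$ with $G(j)=G$ partition $(b_G,b_G+n_G]$. So twice the sum of these terms is at most $\sum_G\Psi_{n,G}(p)+\Phi_n(q)$.

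If $s\in[m_j,2m_j)$, the difference equals $\mathbf 1[x<\nu_j\le x+n]$. The same estimate holds with $p$ and $q$ exchanged.

Write
$$\Delta_n(p)=\|p\|^2-\|Z^np\|^2,\qquad e_n(p)=\sum_{G:\,n_G>n}\Psi_{n,G}(p)-\Lambda(p).$$
Combining the two cases with (3.7), we obtain
$$2\big(B(Z^np,q)-B(p,Z^nq)\big)\le\Delta_n(p)+\Delta_n(q)+e_n(p)+e_n(q). \tag{3.8}$$
The intervals $(b_G,b_G+n_G]$ are disjoint, and (A2) gives $\rho_G^2\le\varepsilon_n$ whenever $n_G>n$. Thus
$$e_n(p)\le\varepsilon_n\sum_{x,s} p_{x,s}^2\le\varepsilon_n\|p\|^2.$$
Lemma 2.1(a) proves the claim.

**STEP 4.** *We claim that $S^n$ is a $\kappa$-strict pseudocontraction.* Put $g=p-Z^np$, and fix $G$ with $n_G>n$. Every $x$ occurring in $\Psi_{n,G}$ belongs to $I_G$.

Let $x\in I_G$ and $0\le i<4n_G$. Since $n$ divides $n_G!$, the difference $p_{x,s}-p_{x-i\cdot n_G!,s}$ telescopes into at most $\ell_G$ terms $g_{y,s}$, with distinct $y\in\mathcal Z_G$. The Cauchy–Schwarz inequality and averaging over $i$ give
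$$\big(p_{x,s}-\lambda_{x,s}(p)\big)^2\le\ell_G\sum_{y\in\mathcal Z_G}g_{y,s}^2.$$
Consequently,
$$\Psi_{n,G}(p)\le2\rho_G^2\sum_{x\in I_G}\sum_s\lambda_{x,s}(p)^2+4n_G\ell_G\rho_G^2\sum_{y\in\mathcal Z_G}\sum_sg_{y,s}^2.$$
Sum over these groups. By (A2) and the disjointness of the zones,
$$e_n(p)\le\kappa\sum_{y,s}g_{y,s}^2\le\kappa\|p-Z^np\|^2.$$
The claim follows from (3.8) and Lemma 2.1(b).

**STEP 5.** *We claim that (c) holds.* Write $K=K'+K''$, where $K'$ is defined by (3.3) with $\mathbf 1[s\ge m_j]$ in place of $c_j(x,s)$. This coefficient does not depend on $x$, so $K'Z=Z^*K'$. Hence
$$S=\mathcal K''(Z\oplus Z^*)(\mathcal K'')^{-1},\qquad\text{where }\ \mathcal K''(p,v)=(p,v+K''p).$$
The coefficient defining $K''$ is
$$\mathbf 1[s<m_j,\ y<\nu_j]-\mathbf 1[s\ge m_j,\ x<\nu_j].$$
In the sum arising from the first indicator, $x\in(a_j-\nu_j,a_j]$ and $t\in[m_j,2m_j)$. Each of these conditions determines $j$, so each coefficient of $p$ and of $q$ occurs at most once. This sum is therefore at most $\max_jr_j\,\|p\|\|q\|$ in modulus. The second indicator is symmetric.

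It follows that $\|K''\|\le2\max_jr_j\le\eta$, and so $\mathcal K''$ and its inverse have norm at most $1+\eta$. Since $\|Z\|\le1$ by (3.7), the norm $|u|=\|(\mathcal K'')^{-1}u\|$ satisfies (c).

**STEP 6.** *We claim that (d) holds.* Let $f$ be the polynomial of Lemma 2.2. We have $c_j(a_j,h_j)=1$ and $c_j(0,0)=0$. By (3.5) and (3.1),
$$\big\langle f(S,T)(1,0),(0,1)\big\rangle=B(f,1)-B(1,f)=\sum_jr_jf_{a_j,h_j}\ge\frac{\sqrt J}2.$$
Since $\|1\|^2\le6$, this gives $\|f(S,T)\|\ge\sqrt J/12$. □

We now pass to a single pair of operators. A Cayley transform lets us exclude pseudocontractivity of $T$, and not only nonexpansiveness.

**Theorem 3.2.** *Let $H$ be an infinite-dimensional Hilbert space, let $\kappa,\eta\in(0,1)$, and let $\varepsilon_n>0$ for all $n$. There are commuting operators $S,T$ on $H$ that satisfy (a)–(c) of Theorem 3.1 and have the following properties.*

(i) *No equivalent inner product makes $S$ nonexpansive and $I-T$ monotone.*

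(ii) *There is no bi-Lipschitz embedding $\phi$ of $H$ into a Hilbert space such that $S$ and $T$ are both nonexpansive for the metric $\|\phi(u)-\phi(v)\|$.*

(iii) *$\sup\{\|f(S,T)\|:f\text{ a polynomial},\ \|f\|_\infty\le1\}=\infty$.*

*Proof.* For each $J$, apply Theorem 3.1 with $\varepsilon_n/2$ in place of $\varepsilon_n$. Denote the resulting space, operators and polynomial by $H_J$, $S_J$, $T_J$ and $f_J$. For a small $\tau\in(0,1)$, depending on $J$, put
$$S_J'=(1-\tau)S_J+\tau I,\qquad R_J=(1-\tau)T_J.$$
The operator $S_J'$ is invertible because $S_J$ is nilpotent, and it satisfies (c). Its powers are convex combinations of $I$ and powers of $S_J$, so they are $\kappa$-strict pseudocontractions.

Choose $m$ with $S_J^m=0$. By continuity we may take $\tau$ so small that
$$\|f_J(S_J',R_J)\|\ge\sqrt J/13, \tag{3.9}$$
that $\|(S_J')^n\|\le1+\varepsilon_n$ for $n<m$, and that $\|(S_J')^n\|\le1$ for $m\le n<2m$. Every $n\ge m$ is a sum of integers from $[m,2m)$, so $S_J'$ satisfies (b).

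Let $Q_J=(I-R_J)(I+R_J)^{-1}$. For any inner product $[\cdot,\cdot]$ on $H_J$ and $u=(I+R_J)v$,
$$[Q_Ju,u]=[v,v]-[R_Jv,R_Jv]. \tag{3.10}$$
Since $\|R_J\|<1$, the operator $Q_J$ is strongly monotone in the original inner product. Hence $T_J'=I-\delta_JQ_J$ is nonexpansive and invertible for a sufficiently small $\delta_J>0$.

Identify $\bigoplus_JH_J$ with a closed subspace of $H$. Put $S=\bigoplus S_J'$ and $T=\bigoplus T_J'$ on this subspace, and let both vanish on its orthogonal complement. These operators commute and satisfy (a)–(c).

Suppose that a Hilbert norm on $H_J$ of distortion at most $D$ makes $S_J'$ nonexpansive and $I-T_J'$ monotone. By (3.10), it makes $R_J$ nonexpansive. Theorem 2.1 and (3.9) then give
$$D\ge\sqrt J/13. \tag{3.11}$$
An inner product as in (i) would restrict to every $H_J$ with a distortion bound independent of $J$, contradicting (3.11). An embedding as in (ii) would lead to the same contradiction, by Lemma 2.3 applied on each $H_J$.

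For (iii), observe that $R_J=\psi_J(T_J')$, where
$$\psi_J(w)=\frac{\delta_J-(1-w)}{\delta_J+(1-w)}.$$
This function is analytic in a neighborhood of the closed unit disc and has modulus at most one on that disc. The Taylor series of $f_J(z,\psi_J(w))$ therefore converges absolutely on the closed bidisc, to a function of modulus at most one. By (3.9), a sufficiently long partial sum $g$ satisfies $\|g\|_\infty\le2$ and $\|g(S,T)\|\ge\sqrt J/14$. □

We can now answer the question of the introduction.

**Theorem 3.3.** *Let $H$ be an infinite-dimensional Hilbert space, let $\kappa\in[0,1)$, and let $0\le\gamma_n\to0$. The following are equivalent.*

(i) *For every operator $S$ satisfying (2.1) and every monotone operator $A$ commuting with $S$, some equivalent inner product makes $S$ nonexpansive and $A$ monotone.*

(ii) *$\kappa=0$ and $\gamma_m=0$ for some $m\ge1$.*

*The equivalence remains true if (i) is restricted to inverse-strongly monotone $A$ and to operators $S$ that are themselves nonexpansive for some equivalent inner product.*

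*Proof.* "Necessity". Suppose that (ii) fails. If $\kappa>0$, apply Theorem 3.2 with this $\kappa$. Then (2.1) holds even with all $\gamma_n$ replaced by zero. If $\kappa=0$, all $\gamma_n$ are positive. In that case apply Theorem 3.2 with $\varepsilon_n=\sqrt{1+\gamma_n}-1$ and any admissible values of the other parameters.

In both cases $A=I-T$ is $\frac12$-inverse-strongly monotone and commutes with $S$, and $S$ satisfies (c). By Theorem 3.2(i), even the restricted form of (i) fails.

"Sufficiency". Under (ii) we have $\|S^m\|\le1$. The formula
$$[u,v]=\sum_{i=0}^{m-1}\langle S^iu,S^iv\rangle$$
defines an equivalent inner product. It satisfies
$$[u,u]-[Su,Su]=\|u\|^2-\|S^mu\|^2\ge0,\qquad[Au,u]=\sum_{i=0}^{m-1}\langle AS^iu,S^iu\rangle\ge0.\qquad\square$$

Summability of $\{\gamma_n\}$ does limit how fast the quantities in Theorem 3.2(iii) can grow. The next proof follows Peller's frequency splitting [14], with longer blocks.

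**Theorem 3.4.** *Let $S,T$ be commuting operators with $\|T\|\le1$ and $\|S^n\|^2\le1+\gamma_n$, where $\gamma_n\ge0$ and $\Gamma=\sum\gamma_n<\infty$. There is a constant $L$, depending only on $\Gamma$, such that*
$$\|f(S,T)\|\le L\log\log(d+16)\,\|f\|_\infty$$
*for every polynomial $f$ of degree at most $d$ in $z$.*

*Proof.* Let $V_N$ be the de la Vallée Poussin mean in $z$ that preserves degrees at most $2N$ and removes degrees at least $4N$. It satisfies $\|V_Nf\|_\infty\le3\|f\|_\infty$. Write
$$f=V_2f+\sum_{N=2,4,16,256,\dots}(V_{N^2}f-V_Nf).$$
Only $O(\log\log(d+16))$ terms are nonzero. The first is a sum of at most eight terms $z^ig_i(w)$ with $\|g_i\|_\infty\le\|f\|_\infty$. By Theorem 2.1, it contributes at most $8\sqrt{1+\Gamma}\,\|f\|_\infty$.

Each remaining term has the form $z^{2N}g$, where $g$ has degree at most $4N^2$ in $z$ and $\|g\|_\infty\le6\|f\|_\infty$. Choose $n\in(N,2N]$ with $\gamma_n\le\Gamma/N$, and put
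$$\sigma=(1+\gamma_n)^{1/(2n)}\le e^{\Gamma/(2N^2)},\qquad|u|^2=\frac1n\sum_{i=0}^{n-1}\sigma^{-2i}\|S^iu\|^2.$$
Both $S/\sigma$ and $T$ are nonexpansive for $|\cdot|$. Theorem 2.1 and the maximum principle give
$$|g(S,T)u|\le\max_{|z|=\sigma,\ |w|=1}|g(z,w)|\,|u|\le\sigma^{4N^2}\|g\|_\infty|u|\le e^{2\Gamma}\|g\|_\infty|u|.$$
For $i<n$ we have $\|S^{2N}u\|^2\le(1+\Gamma)\|S^iu\|^2$ and $\sigma^{2i}\le1+\Gamma$. Hence $\|S^{2N}u\|\le(1+\Gamma)|u|$. Also $|u|\le\sqrt{1+\Gamma}\,\|u\|$. Therefore
$$\|S^{2N}g(S,T)\|\le6(1+\Gamma)^{3/2}e^{2\Gamma}\|f\|_\infty.$$
Summing over the blocks completes the proof. □

**Remark 3.1.** Without linearity or commutativity, even $S^2=0$ does not permit renorming. On $\mathbb R$, the mapping $Su=\min\{1,2\max\{u-1,0\}\}$ has $S^2=0$ and has Lipschitz constant $2$ in every norm. On $\mathbb R^2$, rotation through a right angle is monotone only for multiples of the usual inner product. It can be paired with any $S$ such that $S^2=0$ and $\|S\|>1$.

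**Remark 3.2.** Theorems 3.2 and 3.3 concern changes of metric for a given pair. They do not assert that any iterative scheme diverges, and they do not exclude replacing $S$ by another mapping with the same fixed points. We do not know whether the order $\log\log d$ in Theorem 3.4 is optimal.
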